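# The Price of Agreement in One-Round Differentially Private Release from Replicated Keys

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriguchi, Ichikawa, Kunihiro and Nuida use predistributed keys to add noise to a Shamir-shared value without interaction. With $n$ servers and $t$ corruptions, their error is $\binom nt^{1/2}$ times that of a trusted curator. We ask when an exponential loss is necessary. We consider all protocols in which subsets of servers hold independent keys, each server sends one message, and every quorum of $r$ messages decodes to the same value. Messages and decoders may be nonlinear. For $n\ge 2t$, $r\le(2-\gamma)t$ with constant $\gamma>0$, and an exponentially large input range, we prove that $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\le\epsilon/14$ forces error $2^{\Omega(t)}/\epsilon$. The constant $2$ is optimal. For $r=2t+1$ and a large enough field, we give a protocol whose error is independent of $n$ and $t$, with communication polynomial in $\binom nt$. It follows that protocols perfectly correcting $t$ faulty messages have a threshold at $t/n=1/4$. We also determine the exponent of the error when quorums may disagree with a superpolynomially but subexponentially small probability.

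**Index Terms**—Differential privacy, pseudorandom secret sharing, lower bounds.

## 1 Introduction

Servers holding a secret sharing of a statistic must add noise before opening it if the result is to be differentially private. They can sample the noise by an interactive protocol [2]. The third protocol of Eriguchi et al. [1] avoids this interaction by adapting pseudorandom secret sharing [3]. Each set of $n-t$ servers holds a key and derives a binomial sample from it. The servers then locally compute Shamir shares of the sum of all samples. The release takes one round, and any $t+1$ messages determine the same output.

The drawback is accuracy. A coalition of $t$ servers knows every key but one, so each of the $\binom nt$ samples must provide privacy alone. The error therefore grows by a factor $\binom nt^{1/2}$.

One might blame the linearity of Shamir's scheme. The servers could send extra information that lets the receiver remove most of the noise, or use stronger cryptography to compute their messages. We show that the success of such ideas depends on how many messages must suffice to determine the output.

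### 1.1 Our Results

We allow arbitrary independent keys for all subsets of servers, and arbitrary message and decoding functions. The *quorum size* $r$ is the number of messages needed to decode. Our lower bounds assume $\epsilon\le1$, $\delta\le\epsilon/14$, and an error bound that holds with probability at least $2/3$.

#### 1.1.1 Exponential Lower Bounds for Small Quorums

Suppose that all quorums agree and that the input range has length at least $3^t/\epsilon$. For $r=t+1$ and $n\ge4t/3$, the error is $\Omega((4/3)^{t/2}t^{-1/4}/\epsilon)$ (Theorem 1). For $n\ge2t$ and every $r\le(2-\gamma)t$, it is $2^{\Omega(t)}/\epsilon$ (Theorem 2). Thus for $2t\le n=O(t)$, the loss in [1] is optimal up to the constant in the exponent, even among nonlinear protocols with considerably larger quorums.

A scaled-down attack runs in polynomial time. For $t=\omega(\log\lambda)$, where $\lambda$ is the security parameter, it rules out polynomial error even under computational differential privacy (Corollary 1).

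#### 1.1.2 A Protocol with Curator-Level Error for Quorum Size $2t+1$

For $r=2t+1$ and a large enough field, we obtain error $O(\epsilon^{-1}\sqrt{\log(2/\delta)})$ with constant probability, for all $n\ge 2t+1$ (Theorem 3). We keep the key structure and the type of noise used in [1]. We add zero tests that reveal almost all of the noise, which the receiver subtracts. Each server sends $O(\binom nt^{3/2}\epsilon^{-2}\log(2/\delta))$ field elements.

#### 1.1.3 The Cost of Approximate Agreement

Let $n=2t+1$ and $r=t+1$, and allow two quorums to disagree with probability $\eta$, where $2^{-o(t)}\le\eta\le t^{-\omega(1)}$. For a large enough range and field, the optimal error is $\eta^{-1\pm o(1)}/\epsilon$ (Corollary 2).

#### 1.1.4 Extension to Active Security

Protocols that perfectly correct $t$ faulty messages achieve the error of Theorem 3 when $n\ge4t+1$. On an exponentially large range, they need exponential error when $2t\le n\le(4-\gamma)t$. For perfect detection of faults, the corresponding threshold is $3t$ (Corollary 3).

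### 1.2 Related Work

The closest lower bound we know is due to Wang et al. [4]. For three servers, they show that a factor $3$ in variance is optimal for communication-free noise verified by replication. Our bounds grow exponentially with $t$ and do not restrict the form of the messages. Sums of $\binom nt$ noise terms also occur in threshold decryption [5]. Vithana et al. [6] study one-round private aggregation with dropouts, where the target is the mean over the surviving users and quorums need not agree.

Cramer, Damgård and Ishai [3] evaluate low-degree polynomials in one round from replicated keys. Combined with degree-three randomizing polynomials [7], their method gives curator-level noise for $r=3t+1$. We use their sharing of zero and the standard zero test by a random multiple, and lower the quorum size to $2t+1$. Applebaum et al. [8] give general non-interactive protocols for an honest majority of servers, tolerating corruption of two thirds of the clients. Here the keys play the role of clients and all but one are exposed, so that result does not apply.

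Our attack starts from the residual-function attack on non-interactive protocols [9]. Parseval's identity was used for reconstruction attacks by Dwork and Yekhanin [10]. Proposition 2 combines known tools: noisy shares with binary reconstruction coefficients [11], [12], [13], and rounding to a randomly shifted grid.

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and $\iota=\sqrt{-1}$. Throughout, $1\le t<r\le n<q$ and $q$ is prime. For a $t$-set $S\subseteq[n]$, let $f_S\in\mathbb F_q[X]$ be the polynomial of degree $t$ that vanishes on $S$ and has $f_S(0)=1$.

For $u\in\{\pm1\}^J$ and $U\subseteq J$, let $\chi_U(u)=\prod_{j\in U}u_j$. A complex function $\phi$ on this cube has Fourier coefficients $\hat\phi(U)=\mathbb E_u[\phi(u)\chi_U(u)]$, and Parseval's identity states that $\sum_U|\hat\phi(U)|^2=\mathbb E|\phi|^2$.

### 2.2 One-Round Release

The input is an integer $x\in\{0,\dots,B\}$, where $B<q$. It stands for a statistic of sensitivity one. Server $i$ holds $p(i)$, where $p$ is uniform among the polynomials of degree at most $t$ with $p(0)=x$.

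**Definition 1.** An *$(n,t,r)$-release* consists of the following.

- Discrete random keys $k_A$ for the nonempty sets $A\subseteq[n]$. They are mutually independent and independent of $p$. The servers in $A$ hold $k_A$.
- For each server $i$, a function that computes its message $\mathsf m_i$ from $p(i)$ and $(k_A)_{A\ni i}$.
- For each $r$-set $R$, a function that computes an output $y_R\in\mathbb R$ from $(\mathsf m_i)_{i\in R}$.

The view $\mathsf{View}_T(x)$ of a $t$-set $T$ consists of its shares, its keys and all $n$ messages. We consider three properties.

- *$(\epsilon,\delta)$-Privacy:* $\Pr[\mathsf{View}_T(x)\in\mathcal O]\le e^\epsilon\Pr[\mathsf{View}_T(x')\in\mathcal O]+\delta$ for all $T$, all events $\mathcal O$ and all inputs with $|x-x'|=1$.
- *$(\alpha,\beta)$-Utility:* $\Pr[|y_R-x|\le\alpha]\ge1-\beta$ for all $R$ and $x$.
- *$\eta$-Agreement:* $\Pr[y_R\ne y_{R'}]\le\eta$ for all $R,R'$ and $x$.

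The keys $k_{\{i\}}$ model private coins, and $k_{[n]}$ can contain a common reference string. The binomial protocol of [1], with true randomness in place of the pseudorandom function, is an $(n,t,t+1)$-release with $0$-agreement.

We call a release *admissible with error $\alpha$* if it has $(\alpha,1/3)$-utility and $(\epsilon,\delta)$-privacy, where $0<\epsilon\le1$ and $\delta\le\epsilon/14$.

### 2.3 Differential Privacy

Let $G$ be a $[0,1]$-valued function of the view, and let $|x-x'|\le1/\epsilon$. Applying privacy $|x-x'|$ times and summing the geometric series gives

$$\mathbb E\,G(\mathsf{View}_T(x'))\le e\,\mathbb E\,G(\mathsf{View}_T(x))+(e-1)\delta/\epsilon. \tag{1}$$

We also use the binomial mechanism [2]. For $\epsilon,\delta\in(0,1]$, there is an integer $N=O(\epsilon^{-2}\log(2/\delta))$ such that $x+\mathsf{Bin}(N,1/2)$ is $(\epsilon,\delta/2)$-differentially private. We fix such an $N$ with $N\ge4\ln(2/\delta)$.

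## 3 A Framework for Lower Bounds

For a set $V$ of servers, consider a hybrid execution that keeps the data of $V$ and resamples the other keys. A coalition $T$ can simulate the entire hybrid when $V\subseteq T$, so it knows the hybrid's error. When $|V\cup T|\ge r$, it can instead decode the hybrid's output, which is the input plus the error. If errors of the first kind predict errors of the second kind, the coalition can cancel the noise. The following definition describes such a prediction.

**Definition 2.** A *$(\vartheta,W)$-predictor* is a nonempty family $\mathcal T$ of $t$-sets, together with real functions $a_T,b_T$ on $2^{[n]}$ for each $T\in\mathcal T$, such that:

1) $a_T$ is a probability distribution on the subsets of $T$;
2) $b_T(V)=0$ unless $|V\cup T|\ge r$, and $\sum_V|b_T(V)|\le W$;
3) for every $\phi:2^{[n]}\to\mathbb C$ with $|\phi|\le1$,
$$\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\Big|\sum_V\big(a_T(V)-b_T(V)\big)\phi(V)\Big|^2\le\vartheta^2 .$$

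**Lemma 1.** Suppose that a $(\vartheta,W)$-predictor exists, that $B\ge|\mathcal T|/\epsilon$, and that $\zeta:=\vartheta+2\eta W\le1/22$. Then every admissible $(n,t,r)$-release with $\eta$-agreement has error $\alpha\ge1/(274\,\epsilon\zeta)$.

*Proof:* We define the hybrids, describe what a coalition computes from them, and apply (1).

*The hybrids.* Let $D=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Independently sample a Shamir polynomial $p_0$ for the secret $0$, two key tuples $k,k'$, and uniform values $\xi_S,\xi'_S\in\{0,D\}$ for all $S\in\mathcal T$. For $V\subseteq[n]$, put

$$k_A^V=\begin{cases}k_A&\text{if }A\cap V\ne\emptyset,\\ k'_A&\text{otherwise,}\end{cases}\qquad \xi_S^V=\begin{cases}\xi_S&\text{if }V\not\subseteq S,\\ \xi'_S&\text{otherwise.}\end{cases}$$

Hybrid $V$ uses the keys $k^V$ and the polynomial $p^V=p_0+\sum_S\xi_S^Vf_S$. Given $\xi$ and $\xi'$, it is distributed as an ordinary execution on the input $x^V=\sum_S\xi^V_S\le B$. Write $y_R^V$ for its outputs. We call hybrid $[n]$ the real execution.

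Each server $i\in V$ has its real keys in hybrid $V$. It also has its real share, because $f_S(i)\neq0$ implies $i\notin S$ and hence $\xi_S^V=\xi_S$. It therefore sends its real message.

*What a coalition computes.* Give $T\in\mathcal T$ its real view and $\mathsf{aux}_T=(k',\xi',(\xi_S)_{S\ne T})$. Since $f_T$ vanishes on $T$, it can compute $p_0$ on $T$. Together with $p_0(0)=0$, this determines $p_0$. There are two useful cases.

- If $V\subseteq T$, it knows $k^V$ and $\xi^V$, so it knows all of hybrid $V$. This hybrid does not depend on $\xi_T$.
- If $|V\cup T|\ge r$, fix an $r$-set $R(T,V)\subseteq V\cup T$. The coalition copies the messages of $V$ from its view and computes its own messages in hybrid $V$. It thus obtains $y^V_{R(T,V)}$. Since $r>t$, we have $V\not\subseteq T$ and $\xi_T^V=\xi_T$, so it also knows $x^V-\xi_T$.

Let $\theta=\min\{1/(2\alpha),\pi/D\}$ and $\phi(V)=\exp(\iota\theta(y^V_{[r]}-x^V))$. The random function $\phi$ does not depend on $T$. By the two cases above, the coalition can compute

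$$Y_T=\sum_Va_T(V)\phi(V),\qquad X_T=\sum_Vb_T(V)\exp\big(\iota\theta(y^V_{R(T,V)}-x^V+\xi_T)\big).$$

By agreement, each exponential in $X_T$ equals $e^{\iota\theta\xi_T}\phi(V)$ except with probability $\eta$. Conditions 2 and 3 then show that $\mathbb E|X_T-e^{\iota\theta\xi_T}Y_T|\le\zeta$ on average over $T$. Fix a $T$ satisfying this bound. Let $\zeta_0$ and $\zeta_1$ be the same expectation conditioned on $\xi_T=0$ and on $\xi_T=D$. Then $\zeta_0+\zeta_1\le2\zeta$.

*The distinguisher.* Utility gives
$$\mathbb E|Y_T|\ge\mathbb E\,\mathrm{Re}\,Y_T\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac14.$$
Moreover, $|Y_T|\le1$ and $Y_T$ is independent of $\xi_T$. Put $\omega=|e^{\iota\theta D}-1|>0$ and $G=\min\{1,|X_T-Y_T|/\omega\}$. By the triangle inequality,

$$\mathbb E[G\mid\xi_T=0]\le\zeta_0/\omega,\qquad \mathbb E[G\mid\xi_T=D]\ge\tfrac14-\zeta_1/\omega .$$

For fixed $\mathsf{aux}_T$, the two cases are ordinary executions on inputs differing by $D$, and $G$ is a function of the view. We apply (1) and average over $\mathsf{aux}_T$. Since $(e-1)/14<1/8$, this gives $1/8\le(e\zeta_0+\zeta_1)/\omega$. Hence $\omega\le16e\zeta<2$.

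In particular $\theta D\ne\pi$, so $\theta=1/(2\alpha)$. Therefore
$$16e\zeta\ge\omega=2\sin(\theta D/2)\ge\frac{2\theta D}{\pi}\ge\frac1{2\pi\epsilon\alpha}.$$
The claim follows from $32e\pi<274$. □

## 4 Two Lower Bounds

### 4.1 Quorum Size $t+1$

**Theorem 1.** Let $1\le s\le n-t$, $K_s=\binom{t+s}s$ and $\zeta=2^s(K_s^{-1/2}+2\eta)$. If $\zeta\le1/22$ and $B\ge K_s/\epsilon$, then every admissible $(n,t,t+1)$-release with $\eta$-agreement has error $\alpha\ge1/(274\,\epsilon\zeta)$.

In particular, if $\eta=0$, $n\ge4t/3$, $B\ge3^t/\epsilon$ and $t$ is sufficiently large, then $\alpha=\Omega((4/3)^{t/2}t^{-1/4}/\epsilon)$.

*Proof:* Let $\mathcal T$ consist of the $t$-subsets of $[t+s]$. Put $a_T(V)=2^{-t}$ for $V\subseteq T$. Put $b_T(V)=-2^{-t}(-1)^{|V\setminus T|}$ for the remaining $V\subseteq[t+s]$. All other values are zero. Conditions 1 and 2 hold with $W=2^s$.

Identify the subsets of $[t+s]$ with $\{\pm1\}^{t+s}$, with $-1$ denoting membership. Then
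$$\sum_V(a_T(V)-b_T(V))\phi(V)=2^s\,\hat\phi([t+s]\setminus T).$$
Different sets $T$ give different Fourier coefficients. Parseval's identity therefore yields Condition 3 with $\vartheta^2=4^s/K_s$, and Lemma 1 applies.

For the last claim, take $s=\lfloor t/3\rfloor$. Then $K_s\le2^{4t/3}\le3^t$, and Stirling's formula gives $K_s/4^s=\Theta((4/3)^t/\sqrt t)$. □

### 4.2 Quorum Size up to $(2-\gamma)t$

For larger quorums, $b_T$ must be supported on sets that are far from $T$. We construct it from a rational function that is small on a circle.

**Lemma 2.** Let $n\ge2t$, and let $d,\tau$ be integers with $1\le d<\tau/2$ and $\tau\le t$. Suppose that $r\le t+(\tau-2d)\lfloor t/\tau\rfloor$. Then there is a $(\vartheta,2^\tau\vartheta)$-predictor with $|\mathcal T|=2^\tau$ and
$$\vartheta^2=\frac{2\tau}d\exp\Big(-\frac{d^3}{4\tau^2}\Big).$$

*Proof:* Put $m=\tau-d>d$ and $\mu=m/\tau\in(1/2,1)$.

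*A sequence.* Define real numbers $g_l$ by
$$\Gamma(z)=\sum_{l\ge0}g_lz^l=\frac{2z}{1-z^2}\left(\frac{2(z+\mu)}{(1+\mu)(1+z)}\right)^d.$$
This function vanishes at infinity. Its poles are a simple pole at $1$, where $(1-z)\Gamma(z)\to1$, and a pole of order $d+1$ at $-1$. Partial fractions give
$$g_l=1-(-1)^lP(l) \tag{2}$$
for a real polynomial $P$ of degree at most $d$.

On the circle $|z|^2=\mu$ we have $z+\mu=z(1+\bar z)$, so $|z+\mu|^2=\mu|1+z|^2$. Averaging $|\Gamma|^2$ over this circle gives
$$\sum_lg_l^2\mu^l=\frac{4\mu}{1-\mu^2}\left(\frac{4\mu}{(1+\mu)^2}\right)^d\le\frac{2\tau}d\left(1-\frac{d^2}{4\tau^2}\right)^d\le\vartheta^2. \tag{3}$$

*A kernel.* For an $m$-set $J\subseteq[\tau]$ and $u\in\{\pm1\}^J$, let
$$h(u)=2^{-m}\sum_{U\subseteq J}P(|U|)\chi_U(-u).$$
We claim that $h(u)=0$ whenever more than $d$ entries of $u$ equal $+1$. Indeed, $P(|U|)$ is a combination of monomials of degree at most $d$ in the indicators $\mathbb 1[j\in U]$. Each monomial omits some $j$ with $u_j=+1$, and toggling the membership of that $j$ cancels its terms in pairs.

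Let $\mathbf 1$ denote the all-ones vector. By (2),
$$\kappa(u):=\mathbb 1[u=\mathbf 1]-h(u)=2^{-m}\sum_{U\subseteq J}g_{|U|}\chi_U(u). \tag{4}$$

*The predictor.* Let $w=\lfloor t/\tau\rfloor$. Choose disjoint sets of servers $C_{j,+1},C_{j,-1}$ of size $w$ for $j\in[\tau]$, and a further disjoint set $C_0$ of size $t-w\tau$. They use at most $2t$ servers. For $v\in\{\pm1\}^\tau$, an $m$-set $J$ and $u\in\{\pm1\}^J$, define
$$T(v)=C_0\cup\bigcup_{j\in[\tau]}C_{j,v_j},\qquad V(J,u)=\bigcup_{j\in J}C_{j,u_j}.$$
Let $\mathcal T$ consist of the sets $T(v)$. For $T=T(v)$ and $V=V(J,u)$, put
$$a_T(V)=\binom\tau m^{-1}\mathbb 1[u=v_J],\qquad b_T(V)=\binom\tau m^{-1}h(uv_J),$$
where $uv_J$ is the entrywise product. All other values are zero. Condition 1 is immediate.

If $b_T(V)\ne0$, then $u$ and $v_J$ differ in at least $m-d$ positions, so $|V\cup T|\ge t+(\tau-2d)w\ge r$. Since $h(\mathbf 1)=0$, Cauchy–Schwarz, Parseval's identity and (3) give
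$$\sum_V|b_T(V)|\le\sum_u|\kappa(u)|\le\Big(\sum_{U\subseteq J}g_{|U|}^2\Big)^{1/2}\le\vartheta(1+1/\mu)^{m/2}\le2^\tau\vartheta .$$
This proves Condition 2.

For Condition 3, write $\phi_J(u)=\phi(V(J,u))$, and set $\hat\phi_J(U)=0$ when $U\not\subseteq J$. Let $J$ be a uniform $m$-set. By (4),
$$\sum_V\big(a_{T(v)}(V)-b_{T(v)}(V)\big)\phi(V)=\sum_{U\subseteq[\tau]}g_{|U|}\,\mathbb E_J[\hat\phi_J(U)]\,\chi_U(v).$$
We have $\Pr[U\subseteq J]\le\mu^{|U|}$. By Cauchy–Schwarz and (3), the mean square of the right side over $v$ is
$$\sum_Ug_{|U|}^2\big|\mathbb E_J\hat\phi_J(U)\big|^2\le\sum_Ug_{|U|}^2\mu^{|U|}\,\mathbb E_J|\hat\phi_J(U)|^2\le\vartheta^2\,\mathbb E_J\sum_U|\hat\phi_J(U)|^2\le\vartheta^2 .$$
This completes the proof. □

**Theorem 2.** For every $\gamma\in(0,1)$ there are $c,M_0>0$ with the following property. Let $n\ge2t$, $r\le(2-\gamma)t$ and
$$M_0\le M\le\min\{2^t,\ 1/\eta,\ \epsilon B\}.$$
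Then every admissible $(n,t,r)$-release with $\eta$-agreement has error $\alpha\ge M^c/\epsilon$. In particular, $\alpha\ge2^{ct}/\epsilon$ for large $t$ if $\eta\le2^{-t}$ and $B\ge2^t/\epsilon$.

*Proof:* Take $\tau=\lfloor(\gamma/2)\log_2M\rfloor\le\gamma t/2$ and $d=\lfloor\gamma\tau/4\rfloor$. For large $M_0$ we have $d\ge\gamma\tau/8\ge1$. Moreover,
$$(\tau-2d)\lfloor t/\tau\rfloor\ge(1-\gamma/2)(t-\tau)\ge(1-\gamma)t .$$
Lemma 2 thus gives a predictor with $\vartheta\le4\gamma^{-1/2}\exp(-\gamma^3\tau/4096)$. Since $2^\tau\le M$, we have $B\ge|\mathcal T|/\epsilon$ and $\zeta\le3\vartheta$. For suitable $c$ and $M_0$ depending only on $\gamma$, it follows that $274\zeta\le M^{-c}\le 1$. Lemma 1 completes the proof. □

The attack also applies to computational differential privacy [14]. In that notion, the privacy inequality is required only for nonuniform polynomial-time distinguishers, up to a negligible additive term.

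**Corollary 1.** Consider a family of releases whose keys, messages and outputs are computable in time $\mathrm{poly}(\lambda)$. Suppose that it is admissible with computational privacy, $n\ge2t$ and $r\le(2-\gamma)t$. Suppose also that $t=\omega(\log\lambda)$, $1/\epsilon\le\mathrm{poly}(\lambda)$, $B=\lambda^{\omega(1)}$ and $\eta=\lambda^{-\omega(1)}$. Then $\alpha=\lambda^{\omega(1)}$.

*Proof:* Fix a constant $a>0$ and repeat the proof of Theorem 2 with $M=\lambda^a$. The statistic $G$ involves at most $3^\tau=\mathrm{poly}(\lambda)$ hybrids. Hard-wire $T$, $\mathsf{aux}_T$, and sufficiently precise values of $\theta$, $a_T$ and $b_T$. A polynomial-size circuit can then accept with probability $G$, up to negligible error.

Inequality (1) uses $D\le\mathrm{poly}(\lambda)$ steps, so it gains only a negligible term. The strict inequality $(e-1)/14<1/8$ absorbs this term. Hence $\alpha\ge\lambda^{ac}$ for all large $\lambda$. □

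## 5 Three Protocols

### 5.1 Quorum Size $2t+1$

Put
$$K=\binom nt,\qquad \nu=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad \sigma=\binom{K-1}\nu2^{-(K-1)},\qquad \ell=\lceil2N/\sigma\rceil .$$
Here $\sigma=\Theta(K^{-1/2})$ is the largest point probability of $\mathsf{Bin}(K-1,1/2)$. It also bounds every point probability of $\mathsf{Bin}(K,1/2)$. Let $C=\{0,\dots,K\}\setminus\{\nu,\nu+1\}$. Let $\bar z$ be the mean of $\mathsf{Bin}(K,1/2)$ conditioned on $\{\nu,\nu+1\}$.

We arrange the noise in $\ell$ columns, each containing one bit from every key. The protocol in Fig. 1 reveals the sum of a column unless that sum is $\nu$ or $\nu+1$. Only $O(N)$ columns remain hidden in expectation. For every coalition, however, a constant fraction of the hidden columns completely conceal the bit that it lacks.

> **Keys.** For each $t$-set $S$, the servers outside $S$ hold the following independent uniform values, for $j\in[\ell]$ and $c\in C$: bits $z_{S,j}$, elements $\rho_{S,j,c}\in\mathbb F_q$, and polynomials $h_{S,j,c}$ of degree less than $t$.
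>
> **Polynomials.** Define
> $$Z_j=\sum_Sz_{S,j}f_S,\qquad F=p+\sum_jZ_j,$$
> $$H_{j,c}=(Z_j-c)\sum_S\rho_{S,j,c}f_S+X\sum_Sh_{S,j,c}f_S .$$
>
> **Messages.** Server $i$ sends $F(i)$ and all $H_{j,c}(i)$.
>
> **Decoding.**
> 1) Interpolate $F(0)\in\{0,\dots,q-1\}$ and all $H_{j,c}(0)$.
> 2) Let $\hat z_j$ be the least $c\in C$ with $H_{j,c}(0)=0$, or $\bar z$ if there is none.
> 3) Output $F(0)-\sum_j\hat z_j$.

Fig. 1: The release for quorum size $2t+1$

**Theorem 3.** Let $n\ge2t+1$, $\epsilon,\delta,\beta\in(0,1]$ and $q>\max\{B+\ell K,\,2\ell K/\beta\}$. Then Fig. 1 is an $(n,t,2t+1)$-release with $0$-agreement, $(\epsilon,\delta)$-privacy and $(\alpha,\beta)$-utility, where
$$\alpha=\sqrt{(2N+1)\ln(4/\beta)}+\ln(4/\beta).$$
Each server sends $O(NK^{3/2})$ field elements.

*Proof:* Server $i$ can compute its message because $f_S(i)=0$ for $i\in S$. The message has $1+\ell(K-1)$ entries. All polynomials have degree at most $2t$, so all quorums agree.

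For utility, write $z_j=\sum_Sz_{S,j}\sim\mathsf{Bin}(K,1/2)$. We have $F(0)=x+\sum_jz_j$ without overflow, and
$$H_{j,c}(0)=(z_j-c)\sum_S\rho_{S,j,c}.$$
With probability at least $1-\ell K/q\ge1-\beta/2$, none of the sums $\sum_S\rho_{S,j,c}$ vanishes. In that case the error equals
$$\sum_j(z_j-\bar z)\,\mathbb 1[z_j\in\{\nu,\nu+1\}].$$
The terms are independent, have mean zero, and are at most $1$ in absolute value. Each has variance at most $2\sigma/4$, so the total variance is at most $(2N+1)/2$. By Bernstein's inequality, the sum exceeds $\alpha$ in absolute value with probability at most $\beta/2$.

For privacy, fix $T$ and condition on its keys, which are those indexed by $S\ne T$. Let
$$I=\Big\{j:\sum_{S\ne T}z_{S,j}=\nu\Big\}.$$
Condition also on the bits $z_{T,j}$ with $j\notin I$. We simulate the view from the single value $x+\sum_{j\in I}z_{T,j}$.

The shares of $T$ are uniform and independent of $x$ and of all keys. The polynomial $F$ is determined by $F(0)$ and its values on $T$, all of which the simulator knows.

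The values of $H_{j,c}$ on $T$ depend only on the keys of $T$. The term $Xh_{T,j,c}f_T$ is uniform among the polynomials of degree at most $2t$ that vanish on $T\cup\{0\}$. The element $\rho_{T,j,c}$ makes $H_{j,c}(0)$ uniform unless $z_j=c$, in which case it is zero. Given $p$ and all the bits, the polynomials $H_{j,c}$ are therefore independent, with distributions determined by the keys of $T$ and by whether $z_j=c$. For $j\notin I$, the simulator knows $z_j$. For $j\in I$, we have $z_j\notin C$ for both values of $z_{T,j}$. This completes the simulation.

By post-processing, the view is $(\epsilon,\delta/2)$-private whenever $|I|\ge N$. Finally, $|I|\sim\mathsf{Bin}(\ell,\sigma)$ is independent of $x$ and has mean at least $2N$. Chernoff's bound gives $\Pr[|I|<N]\le e^{-N/4}\le\delta/2$. □

When $K$, $N$ and $\log q$ are polynomial in $\lambda$, the key material can be expanded from short reusable keys by a pseudorandom function, as in [1], [3]. Privacy then becomes computational.

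### 5.2 One Corrupted Server

Our lower bounds grow with $t$ rather than with $\binom nt$. The following variant shows that no bound of the form $\binom nt^{\Omega(1)}$ holds for all parameters, even when $r=t+1$.

**Proposition 1.** Let $t=1$, $n\ge2$, $\epsilon,\delta\in(0,1]$ and $q>B+\ell n$. There is an $(n,1,2)$-release with $0$-agreement, $(\epsilon,\delta)$-privacy and $(O(\sqrt N),1/3)$-utility. The implied constant is absolute.

*Proof:* Keep the bits and the messages $F(i)$ of Fig. 1, and replace the zero tests as follows. Server $i$ knows $s_{i,j}=z_j-z_{\{i\},j}$. It sends $\star$ for column $j$ if $|s_{i,j}-\nu|\le1$. Otherwise it sends all of its bits in that column.

Let $Q=\{\nu-1,\dots,\nu+2\}$. If one of two servers sends $\star$, then $z_j\in Q$. If neither does, their messages determine $z_j$. Every pair can therefore compute the same value $\hat z_j$, defined as $z_j$ if $z_j\notin Q$ and as $\mathbb E[z_j\mid z_j\in Q]$ otherwise. The error has mean zero and variance at most $\ell\cdot4\sigma\cdot\frac94=O(N)$. Chebyshev's inequality gives utility.

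For $j$ in the set $I$ of the preceding proof, $z_j\in\{\nu,\nu+1\}$, so every server sends $\star$. The same privacy argument therefore applies. □

### 5.3 Approximate Agreement

**Proposition 2.** For $\epsilon,\eta\in(0,1]$, there is an integer $D\le\mathrm{poly}(n)/(\epsilon\eta)$ with the following property. If $q>2(B+D)$, then there is an $(n,t,t+1)$-release with $\eta$-agreement, $(\epsilon,0)$-privacy and $(D,\eta/2)$-utility.

*Proof:* The function "at least $t+1$ of $n$" has a monotone formula with $L=\mathrm{poly}(n)$ leaves [12]. Each leaf belongs to one server. Following [13], consider labelings of the nodes by field elements in which the children of an OR gate equal their parent, and the children of an AND gate sum to their parent. These labelings form a linear space. Induction on the formula gives two facts.

- For each $(t+1)$-set $R$, the root label is the sum of the labels of a fixed set of leaves belonging to $R$.
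- For each $t$-set $S$, some labeling with root $1$ has a leaf vector $v_S\in\{0,1\}^L$ that vanishes on the leaves of $S$.

Let $D=\lceil2L^2/(\epsilon\eta)\rceil$. The servers outside $S$ hold a uniform $\rho_S\in\mathbb F_q$. All servers hold a uniform $u\in\{0,\dots,D-1\}$. The owner of leaf $j$ samples an integer $w_j$ with probability proportional to $e^{-\epsilon|w_j|/L}$. Server $i$ sends $u$, the value $p(i)-\sum_S\rho_Sf_S(i)$, and $\sum_S\rho_Sv_{S,j}+w_j \bmod q$ for each of its leaves $j$.

The map $(p,\rho_T,w)\mapsto(p+f_T,\rho_T+1,w-v_T)$ increases the input by one and preserves the view of $T$. It changes probabilities by a factor of at most $e^\epsilon$. This proves privacy.

A quorum $R$ recovers $x+w_R\bmod q$, where $w_R$ is a sum of at most $L$ of the $w_j$. Thus $\mathbb E|w_R|\le L/\sinh(\epsilon/L)\le L^2/\epsilon$. The quorum takes the representative in $(-q/2,q/2)$ and rounds it down to the grid $u+D\mathbb Z$. No wraparound occurs if $|w_R|<D$. The result therefore differs from the rounding of $x$ with probability at most $\mathbb E|w_R|/D\le\eta/2$. Agreement and utility follow. □

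## 6 Comparison

Table 1 compares releases with $0$-agreement. It assumes fixed $\epsilon\le 1$ and $0<\delta\le\epsilon/14$, $\beta=1/3$, $n\ge\max\{r,2t\}$, and a sufficiently large range and field.

TABLE 1: Error of one-round releases

| Reference | Quorum size | Error |
|---|---|---|
| [1] | $t+1$ | $O(\binom nt^{1/2})$ |
| Theorem 1 | $t+1$ | $\Omega((4/3)^{t/2}t^{-1/4})$ |
| Theorem 2 | at most $(2-\gamma)t$ | $2^{\Omega(t)}$ |
| Theorem 3 | $2t+1$ | $O(1)$ |
| [3] with [7] | $3t+1$ | $O(1)$ |

The first three rows show that the optimal error is $2^{\Theta(t)}$ when $2t\le n=O(t)$ and $r\le(2-\gamma)t$. The accuracy of Theorem 3 costs communication as well as a larger quorum, since the protocol of [1] sends one field element per server.

For approximate agreement, our bounds match in the exponent.

**Corollary 2.** Let $n=2t+1$, $B\ge\binom nt/\epsilon$ and $q>4B$. Let $\eta=2^{-h}$, where $h=\omega(\log t)$ and $h=o(t)$. The optimal error of an admissible $(n,t,t+1)$-release with $\eta$-agreement is $\eta^{-1\pm o(1)}/\epsilon$.

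*Proof:* Proposition 2 gives the upper bound, because $\mathrm{poly}(n)=2^{o(h)}$ and $D\le B$ for large $t$.

For the lower bound, take $s=\lceil2h/\log_2(t/h)\rceil=o(h)$. For large $t$ we have $s\le h\le n-t$, so
$$\binom nt\ge K_s\ge(t/s)^s\ge(t/h)^s\ge\eta^{-2}.$$
Theorem 1 applies with $\zeta\le3\cdot2^s\eta=\eta^{1-o(1)}$. □

## 7 Extension to Active Security

As in Definition 1, we assume that keys and input shares have been distributed correctly. Honest messages do not depend on the behavior of corrupted servers, so privacy also holds against active adversaries. The remaining issue is correctness.

Replace the quorum decoders by one public function $\mathsf{Dec}$ of all $n$ messages. Call a tuple $\mathsf m$ *honest* if it has positive probability on some input. We require $\mathsf{Dec}(\mathsf m)\in\mathbb R$ for such tuples.

**Definition 3.** A release *corrects $t$ errors* if $\mathsf{Dec}(\mathsf m')=\mathsf{Dec}(\mathsf m)$ whenever $\mathsf m$ is honest and $\mathsf m'$ differs from it in at most $t$ positions. It *detects $t$ errors* if $\mathsf{Dec}(\mathsf m')\in\{\mathsf{Dec}(\mathsf m),\perp\}$ for all such pairs.

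The binomial protocol of [1] corrects $t$ errors when $t<n/3$. For $t/n$ bounded away from $1/4$ from above, the next corollary shows that this property forces exponential error.

**Corollary 3.** Under the assumptions of Theorem 3, its privacy and utility are achievable with correction of $t$ errors if $n\ge4t+1$, and with detection if $n\ge3t+1$.

Conversely, fix $\gamma\in(0,1)$, and let $t$ be sufficiently large, $n\ge2t$ and $B\ge2^t/\epsilon$. An admissible release has error $2^{\Omega(t)}/\epsilon$ in each of the following cases:

1) it corrects $t$ errors and $n\le(4-\gamma)t$;
2) it detects $t$ errors and $n\le(3-\gamma)t$.

*Proof:* The messages in Fig. 1 consist of Reed–Solomon codewords of minimum distance at least $n-2t$. This proves the first statement.

Suppose that a release corrects $t$ errors. Two honest tuples at distance at most $2t$ are both within distance $t$ of a common tuple, so they have the same output. Hence any $r=\max\{n-2t,t+1\}$ honest messages determine the output. This defines quorum decoders with $0$-agreement and the same utility, and Theorem 2 applies.

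Under detection, two honest tuples at distance at most $t$ have the same output, since neither decodes to $\perp$. The same argument applies with $r=\max\{n-t,t+1\}$. □

## 8 Conclusion

For one-round release from independent keys, with $n\ge2t$ and a large input range, agreement among quorums of size at most $(2-\gamma)t$ forces exponential error. Quorums of size $2t+1$ permit error independent of the number of servers. The lower bounds do not cover setups that correlate different keys, such as published commitments to them. We have not determined the optimal base of the exponential, the error when $2t-r=o(t)$, or whether the communication in Theorem 3 can be made polynomial in $n$.
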